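# ERROR EXPANSIONS AND EXTRAPOLATION FOR THE EULER DISCRETIZATION OF AN OPTIMAL CONTROL PROBLEM WITH FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error of the Euler scheme for a state constrained control problem has an asymptotic expansion, and whether extrapolation can remove it. We assume smooth data, a constant time step, regular first-order constraints with finitely many distinct junction times and no touch points, strict complementarity, and second order sufficient conditions.

Up to $O(h^\infty)$, the discrete solution is a smooth function of the step $h$ and of the slopes with which the discrete trajectory meets and leaves the constraints. Bernoulli functions of the position of the junctions in the grid appear at order two in the state and at order three in the cost. If there is a boundary arc, and the junction times and the horizon are rationally independent, Richardson extrapolation cannot exceed these orders.

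Weights computed from the slopes overcome this barrier, with no arithmetic condition. For every $q$, a fixed number of Euler solutions on uniform grids of size $O(N)$ give the cost, the junction times, and the control, state and costate in $L^\infty$, with error $O(N^{-q})$.

**Key words.** Optimal control, state constraints, Euler discretization, asymptotic expansion, extrapolation.

**AMS subject classifications.** 49M25, 65B05, 65L10, 65L70.

## 1. Introduction and earlier work

The size of the Euler error under first-order state constraints is known. Dontchev and Hager [5] obtained $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Bonnans and Festa [1] reached $O(h)$ in $L^\infty$, under either a strong second order condition, or a weak one combined with a scalar constraint, finitely many boundary arcs and a constant step. In the latter setting they also showed that the discrete constraint stays active inside each boundary arc.

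This paper concerns the form of the error. For a differential equation, the error of Euler's method has an expansion in powers of $h$, and a few runs can be combined into an approximation of any order [7]. Is the same true of the discrete problems of [1]?

Without state constraints, the leading term of the error in the cost is computed in [10]. Extrapolation for finite element approximations of control problems is studied in [11]. With state constraints the solution is only piecewise smooth, and fast convergence has been observed when mesh points are placed at the junctions [8]. For free boundary problems on a fixed grid, accuracy can be improved by correcting the scheme near the free boundary [6, 14]. To our knowledge, for the unmodified Euler scheme with state constraints, neither an error expansion nor an extrapolation theorem is available.

We work under the hypotheses of Section 2, which are those of the second setting of [1], taken with smooth data, constraints inactive at the final time, and any number of constraints with distinct junction times. The answer has three parts.

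1. With $J$ junctions there is an expansion to all orders in $1+J$ small parameters. All of them can be read from the discrete solution (Theorem 2.2).
2. As a function of $h$ alone, the error contains oscillating terms. We compute the first one in the cost, to which every junction contributes with a nonzero amplitude (Theorem 2.3). For rationally independent junction times and horizon, these terms limit the order of Richardson extrapolation (Theorem 2.4).
3. Extrapolation in all $1+J$ parameters has arbitrary order (Theorem 2.5). The difficulty is that only $h$ can be chosen. The other $J$ parameters are imposed by the arithmetic of the unknown junction times.

Along the way we obtain the $O(h)$ estimate for vector constraints under the weak second order condition. That case was left open in [1]; we treat it for a constant step and the junction structure just described.

Several ideas come from elsewhere. Shooting maps and their nonsingularity are studied in [2, 3, 12], modified equations are taken from [9], and the compactness argument of the appendix follows [1, Appendix A]. Periodic Bernoulli functions are familiar from the Euler–Maclaurin formula. Expansions with oscillating coefficients are known for binomial option prices [4, 13], where the singularity is a given feature of the payoff. Here its location is part of the solution.

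### 1.1. Structure of the paper

Section 2 contains the hypotheses and the results. Section 3 constructs the discrete solution by shooting. The expansions are proved in Section 4 and the statements on extrapolation in Section 5. Section 6 compares the formulas with an explicit solution of the example of [1]. Local optimality and uniqueness are proved in the appendix.

### 1.2. Notations

Costates and multipliers are row vectors, $e_i$ is a coordinate vector, and smooth means $C^\infty$. A quantity is $O(h^\infty)$ if it is $O(h^q)$ for every $q$. Constants may depend on the problem and on $q$, but not on the grid. We use the Bernoulli polynomials
$$B_2(\theta)=\theta^2-\theta+\tfrac16,\qquad B_3(\theta)=\theta(\theta-\tfrac12)(\theta-1).$$
Their $1$-periodic extensions $\tilde B_2,\tilde B_3$ from $[0,1]$ are Lipschitz; the first is even and the second is odd. For $m\ne0$, the $m$-th Fourier coefficient of $\tilde B_k$ is $-k!/(2\pi\mathrm i m)^k$.

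## 2. The problem and its discretization

### 2.1. Hypotheses

With $y(t)\in\mathbb R^{n_y}$ and $u(t)\in\mathbb R^{n_u}$, consider
$$(\mathcal P)\qquad \text{Minimize }\phi(y(T));\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le0,\quad i=1,\dots,r.$$
Set $H[p](u,y):=pf(u,y)$ and $g^{(1)}(u,y):=g'(y)f(u,y)$. The following hypotheses are in force throughout.

**(A0)** The mappings $\phi,f,g$ are smooth.

**(A1)** The trajectory $(\bar u,\bar y)$ is feasible and $\bar u$ is continuous. There are a Lipschitz costate $\bar p$ and a bounded density $\bar\nu\ge0$ such that, along this trajectory,
$$-\dot{\bar p}=\bar pf_y+\bar\nu g',\qquad \bar p(T)=\phi'(\bar y(T)),\qquad \bar pf_u=0,\qquad \bar\nu_i\,g_i(\bar y)=0.$$

**(A2)** At each time, the gradients $\nabla_ug_i^{(1)}(\bar u,\bar y)$ of the active constraints are linearly independent.

**(A3)** For some $\alpha>0$, $H_{uu}[\bar p](\bar u,\bar y)\ge\alpha I$ on $[0,T]$.

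**(A4)** There are times $0=\tau_0<\tau_1<\dots<\tau_{J+1}=T$ and index sets $A_0,\dots,A_J$ with the following properties.

- The active set is $A_j$ on $(\tau_j,\tau_{j+1})$, and is empty at $0$ and $T$.
- For $1\le j\le J$, the active set at $\tau_j$ is $A_{j-1}\cup A_j$, and $A_{j-1}$ and $A_j$ differ by exactly one index $i_j$.
- On the contact set $I_i:=\{t;\ g_i(\bar y(t))=0\}$ we have $\bar\nu_i\ge\alpha$ a.e.

For $v\in L^2$ let $z=z[v]$ solve $\dot z=f_uv+f_yz$, $z(0)=0$. Define
$$\Omega(v):=\int_0^T\big(D^2H[\bar p](\bar u,\bar y)(v,z)^2+\bar\nu g''(\bar y)(z)^2\big)\,dt+\phi''(\bar y(T))(z(T))^2,$$
$$\mathcal C:=\{v\in L^2;\ g_i'(\bar y)z[v]=0\text{ on }I_i,\ i=1,\dots,r\}.$$

**(A5)** $\Omega(v)>0$ for every nonzero $v\in\mathcal C$.

Write $V:=\phi(\bar y(T))$, $\bar Z:=(\bar u,\bar y,\bar p)$ and $\tau:=(\tau_1,\dots,\tau_J)$. Put $\varepsilon_j=1$ if $\tau_j$ is an entry point of constraint $i_j$, and $\varepsilon_j=-1$ if it is an exit point. The side of $\tau_j$ on which this constraint is inactive is called *free*. We set
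$$\rho_j:=\lim\bar\nu_{i_j}(t)\ \text{ from the active side},\qquad \kappa_j:=-\lim\frac{d^2}{dt^2}g_{i_j}(\bar y(t))\ \text{ from the free side}.$$
Section 3.1 shows that both limits at $\tau_j$ exist and are positive.

### 2.2. Discrete version

For $h=T/N$ and $t_k=kh$, the Euler problem is
$$(\mathcal P_N)\qquad \text{Minimize }\phi(y_N);\quad y_{k+1}=y_k+hf(u_k,y_k)\ \ (0\le k<N),\quad g(y_k)\le0\ \ (1\le k\le N).$$
Its optimality system consists of these constraints and
$$\begin{aligned}
&p_k=p_{k+1}+hp_{k+1}f_y(u_k,y_k)+h\nu_kg'(y_k), &&1\le k<N,\\
&p_N=\phi'(y_N)+h\nu_Ng'(y_N),\\
&p_{k+1}f_u(u_k,y_k)=0, &&0\le k<N,\\
&\nu_k\ge0,\quad \nu_kg(y_k)=0, &&1\le k\le N.
\end{aligned}\tag{2.1}$$
Discrete controls are identified with step functions. The integrated multipliers are $\eta(t):=-\sum_{t_k>t}h\nu_k$ and $\bar\eta(t):=-\int_t^T\bar\nu$.

**Proposition 2.1.** *Assume* (A0)–(A5). *There is $\delta>0$ such that, for large $N$, the optimality system has exactly one solution with $\|u-\bar u\|_\infty+\|\eta-\bar\eta\|_\infty\le\delta$. It is a strict local solution of $(\mathcal P_N)$, and the errors in $u,y,p,\eta$ are uniformly $O(h)$.*

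*Moreover, there are integers $k_j=k_j^N=\tau_j/h+O(1)$ such that $g_i$ is active exactly at the nodes $k_j,\dots,k_l$, where $[\tau_j,\tau_l]$ runs over the components of $I_i$.*

Let $V_N$ be the cost of this solution, and put $k_0=0$, $k_{J+1}=N$. Its *contact slopes* are
$$\gamma_j^N:=-\frac{g_{i_j}(y_{k_j-\varepsilon_j})}{h}>0,\qquad j=1,\dots,J.\tag{2.2}$$
They are read at the last inactive node before an entry and at the first one after an exit.

### 2.3. Main results

**Theorem 2.2.** *Assume* (A0)–(A5). *Then $\gamma^N=O(h)$. There are smooth functions $\mathcal V(h,\gamma)$, $S(h,\gamma)$ and $Z_j(t,h,\gamma)$, defined for $(h,\gamma)$ near $0\in\mathbb R^{1+J}$ and $t$ near $[\tau_j,\tau_{j+1}]$, such that*
$$\begin{aligned}
V_N&=\mathcal V(h,\gamma^N)+O(h^\infty),\\
k_jh&=S_j(h,\gamma^N)+O(h^\infty), &&1\le j\le J,\\
(u_k,y_k,p_{k+1})&=Z_j(t_k,h,\gamma^N)+O(h^\infty), &&k_j\le k<k_{j+1},\ \ 0\le j\le J.
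\end{aligned}$$
*At the origin, $\mathcal V=V$, $S=\tau$, and $Z_j=\bar Z$ on $[\tau_j,\tau_{j+1}]$.*

To compare different grids, fix an integer $q\ge3$. Let $Z_j^N(t)$ be the value at $t$ of the polynomial of degree less than $q$ that interpolates $(u_k,y_k,p_{k+1})$ at the $q$ nodes closest to $t$ among those with $k_j\le k<k_{j+1}$. Its state component is denoted by $y_j^N(t)$. By Theorem 2.2,
$$Z_j^N(t)=Z_j(t,h,\gamma^N)+O(h^q)\quad\text{if }\operatorname{dist}(t,[\tau_j,\tau_{j+1}])=O(h).\tag{2.3}$$

**Theorem 2.3.** *Assume* (A0)–(A5). *There are constants $c_1,c_2,c_3$ and $\sigma_1,\dots,\sigma_J$ such that*
$$V_N=V+c_1h+c_2h^2+h^3\Big[c_3+\frac16\sum_{l=1}^J\varepsilon_l\rho_l\kappa_l\,\tilde B_3\Big(\frac{\tau_l}h+\sigma_l\Big)\Big]+O(h^4).\tag{2.4}$$
*There are smooth functions $Z_j^{(1)},Z_j^{(2)},\Theta_{jl}$ such that, uniformly on $[\tau_j,\tau_{j+1}]$,*
$$Z_j^N=\bar Z+hZ_j^{(1)}+h^2\Big[Z_j^{(2)}+\sum_{l=1}^J\Theta_{jl}\,\tilde B_2\Big(\frac{\tau_l}h+\sigma_l\Big)\Big]+O(h^3).\tag{2.5}$$
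*If $[\tau_j,\tau_{j+1}]$ is the free side of $\tau_l$, the state component of $\Theta_{jl}$ satisfies*
$$g_{i_l}'(\bar y(\tau_l))\,\Theta^y_{jl}(\tau_l)=\kappa_l/2.\tag{2.6}$$

We extrapolate from the uniform grids whose numbers of steps belong to
$$\mathcal N_{K,N}:=\{aN+b;\ 1\le a\le K,\ 0\le b<K\},\qquad N\ge K.$$
Polynomial extrapolation in $h$ on any subfamily of these grids has weights that are rational functions of $N$. It is therefore covered by the next result.

**Theorem 2.4.** *Assume* (A0)–(A5) *and $J\ge1$, and let $T,\tau_1,\dots,\tau_J$ be linearly independent over $\mathbb Q$. Fix $K$ and real rational functions $w_{ab}(N)$ with sum $1$. Then*
$$\limsup_{N\to\infty}N^3\Big|\sum_{a,b}w_{ab}(N)V_{aN+b}-V\Big|>0.$$
*If $[\tau_j,\tau_{j+1}]$ is the free side of $\tau_l$, then for all $t$ in this interval close enough to $\tau_l$,*
$$\limsup_{N\to\infty}N^2\Big|\sum_{a,b}w_{ab}(N)y_j^{aN+b}(t)-\bar y(t)\Big|>0.$$

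By Theorem 2.3, the orders three and two are attained by $(V_N-6V_{2N}+8V_{4N})/3$ and by $2y_j^{2N}-y_j^N$.

We now let the weights depend on the computed solutions. Put $\xi_n:=(T/n,\gamma^n)$. Let $(w_n)_{n\in\mathcal N_{K,N}}$ be any minimizer of
$$\Lambda(w):=\sum_n|w_n|+N^q\sum_{|\beta|<q}\Big|\sum_nw_n\xi_n^\beta-0^\beta\Big|,\tag{2.7}$$
where $\beta\in\mathbb N^{1+J}$, and $0^\beta$ equals $1$ for $\beta=0$ and $0$ otherwise. For fixed $K$ this is a linear program whose size does not depend on $N$. With $\hat\tau_0=0$ and $\hat\tau_{J+1}=T$, define
$$\hat V:=\sum_nw_nV_n,\qquad \hat\tau_j:=\sum_nw_n\frac{k_j^nT}{n},\qquad \hat Z(t):=\sum_nw_nZ_j^n(t)\quad\text{for }\hat\tau_j\le t<\hat\tau_{j+1}.$$

**Theorem 2.5.** *Assume* (A0)–(A5). *For every $q\ge3$ there is $K_0$, depending on $q$ and on the problem, such that for $K\ge K_0$ and $N\to\infty$,*
$$|\hat V-V|+\max_j|\hat\tau_j-\tau_j|+\|\hat Z-\bar Z\|_{L^\infty(0,T)}=O(N^{-q}).$$

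For fixed $K$, the $K^2$ problems have $O(N)$ time steps in total. Our proof gives no explicit value of $K_0$. However, the estimate is uniform in $K\ge K_0$, so the choice $K=\lceil\log N\rceil$ works for every problem satisfying the hypotheses.

## 3. Shooting formulation

### 3.1. One step of the optimality system

We append time to the state. This changes neither problem, and it makes the curve $\bar x:=(\bar y,\bar p)$ injective. By (A3), the equation $pf_u(u,y)=0$ then defines a smooth function $u=U(x)$ of $x=(y,p)$ near this curve, with $U(\bar x)=\bar u$. The function $\mathcal H(x):=pf(U(x),y)$ satisfies $\mathcal H_p=f$ and $\mathcal H_y=pf_y$.

For small $h$ and $\mu$, define a smooth map $\Phi(h,x,\mu)=(y^+,p^+)$ by
$$y^+=y+h\mathcal H_p(x),\qquad p^+=p-h\mathcal H_y(y^+,p^+)-\mu g'(y^+).$$
With $x_k:=(y_k,p_{k+1})$ and $u_k=U(x_k)$, the state and costate equations become
$$x_k=\Phi(h,x_{k-1},h\nu_k),\qquad 1\le k<N,\tag{3.1}$$
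followed by $y_N=y_{N-1}+h\mathcal H_p(x_{N-1})$. We call (3.1) the step at node $k$.

The quotients
$$G(h,x):=\frac{g(y+h\mathcal H_p(x))-g(y)}h,\qquad D(h,x,\nu):=\frac{G(h,\Phi(h,x,h\nu))-G(h,x)}h$$
extend smoothly to $h=0$. Along (3.1),
$$\begin{aligned}
g(y_{k+1})-g(y_k)&=hG(h,x_k),\\
g(y_{k+1})-2g(y_k)+g(y_{k-1})&=h^2D(h,x_{k-1},\nu_k).
\end{aligned}\tag{3.2}$$
At $h=0$, $G$ and $D$ are the first and second derivatives of $g(y)$ along the field $F(x,\nu):=(\mathcal H_p,-\mathcal H_y-\nu g')$. Since $U_p\,\delta p=-H_{uu}^{-1}f_u^\top\delta p^\top$, we have
$$D(0,x,\nu)=D(0,x,0)+M(x)\nu^\top,\qquad M:=g_u^{(1)}H_{uu}^{-1}(g_u^{(1)})^\top.\tag{3.3}$$

**Modes.** Let $A$ be a set of constraints active at time $t$. Near $\bar x(t)$, the principal submatrix $M_A$ is positive definite by (A2) and (A3). Hence the equations
$$D_i(h,x,\nu)=0\quad(i\in A),\qquad \nu_i=0\quad(i\notin A)$$
define a smooth function $\nu^A(h,x)$. A *step in mode $A$* is (3.1) with $\nu_k=\nu^A(h,x_{k-1})$.

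Put $F_j(x):=F(x,\nu^{A_j}(0,x))$. Differentiating $G_i(0,\bar x)=0$ for $i\in A_j$ shows that $\bar\nu=\nu^{A_j}(0,\bar x)$ and $\dot{\bar x}=F_j(\bar x)$ on $(\tau_j,\tau_{j+1})$. In particular, the extremal is piecewise smooth.

**Junctions.** Fix $j$, let $i=i_j$, and work near $\bar x(\tau_j)$. Write $A^\cup=A_{j-1}\cup A_j$ and $A^\cap=A_{j-1}\cap A_j$, and let $\nu^\cup,\nu^\cap$ be the corresponding multipliers. Set
$$\kappa(h,x):=-D_i(h,x,\nu^\cap(h,x)),$$
so that $\kappa_j=\kappa(0,\bar x(\tau_j))$. At $h=0$, (3.3) gives
$$M_{A^\cup}(\nu^\cup-\nu^\cap)^\top=\kappa e_i.\tag{3.4}$$
Thus $\rho_j=\kappa_j(M_{A^\cup}^{-1})_{ii}$. As $\rho_j\ge\alpha$, we get $\kappa_j>0$.

For small $h$ and $\gamma$, the *junction step* is $\Phi_j(h,x,\gamma):=\Phi(h,x,\mu)$, where $\mu$ is the small solution, supported in $A^\cup$, of
$$G_{A^\cup}(h,\Phi(h,x,\mu))-G_{A^\cup}(h,x)=-\gamma e_i.\tag{3.5}$$
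The Jacobian in $\mu$ at $h=0$, $\mu=0$ is $M_{A^\cup}$, so $\mu$ is unique and smooth. By uniqueness,
$$\Phi_j\text{ is a step in mode }A^\cup\text{ if }\gamma=0,\quad\text{and in mode }A^\cap\text{ if }\gamma=h\kappa(h,x).\tag{3.6}$$
From (3.4), with coefficients evaluated at $(0,x)$, we obtain
$$\mu=h\nu^\cup+\frac\gamma\kappa(\nu^\cap-\nu^\cup)+O(h^2+\gamma^2),\qquad \partial_\gamma\Phi_j(0,x,0)=\frac{\varepsilon_j}\kappa(F_{j-1}-F_j).\tag{3.7}$$

### 3.2. The shooting map

We use the following fact on modified equations [9, Section IX.1]. For a smooth map $x\mapsto x+h\Psi(h,x)$, there is a formal series of vector fields in powers of $h$, beginning with $\Psi(0,\cdot)$, whose time $h$ flow has the same Taylor series in $h$ as the map.

By Borel's lemma, this series is the Taylor series of a smooth field. We thus obtain smooth fields $\tilde F_j(h,x)$, with $\tilde F_j(0,\cdot)=F_j$, whose time $h$ flow equals a step in mode $A_j$ up to $O(h^\infty)$. By Gronwall's lemma, $k=O(1/h)$ such steps along the reference arc equal the time $kh$ flow up to $O(h^\infty)$.

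Let $(\pi,s,h,\gamma)$ be close to $(\bar p(0),\tau,0,0)$. On a fixed neighborhood of $[\tau_j,\tau_{j+1}]$, define $X_j$ as the integral curve of $\tilde F_j(h,\cdot)$ determined by
$$X_0(0)=(y_0,\pi),\qquad X_j(s_j)=\Phi_j\big(h,X_{j-1}(s_j-h),\gamma_j\big).\tag{3.8}$$
We introduce a terminal residual and, for each entry point $\tau_j$, with $i=i_j$, an entry residual:
$$E_T(h,x):=p-\phi'(y+h\mathcal H_p(x)),$$
$$E_j(h,t,x):=\big(g_i(y)+(\tau_j-t)G_i(h,x),\ G_i(h,x)\big).$$
By (3.2), $E_j$ does not change when $x$ makes a step in mode $A_j$ and $t$ increases by $h$. Likewise, $E_j(0,t,X_j(t))$ is independent of $t$ when $h=0$.

The *shooting map* $\Xi(\pi,s,h,\gamma)$ collects $E_T(h,X_J(T-h))$ and the residuals $E_j(h,s_j,X_j(s_j))$. It is smooth. As there are $J/2$ entry points, it has as many components as $(\pi,s)$. The map $\Xi_0:=\Xi(\cdot,\cdot,0,0)$ vanishes at $(\bar p(0),\tau)$.

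The next lemma is of a known type [2, 3, 12]. We prove it for the present formulation.

**Lemma 3.1.** *The matrix $D\Xi_0(\bar p(0),\tau)$ is invertible.*

*Proof.* Let $(\delta\pi,\delta s)$ be in its kernel. Denote by $(z,\delta p)$, $v$ and $\delta\nu$ the resulting variations of $x$, $u$ and $\nu$ on each arc. By (3.8), $z$ is continuous, so $z=z[v]$. The jump of $\delta p$ at $\tau_j$ is
$$[\delta p]=\delta s_j\,[\bar\nu]\,g'(\bar y(\tau_j)).\tag{3.9}$$
For $h=0$ and $\gamma=0$, the function $g_i(y(t))$ is affine on each prescribed boundary arc, and its two coefficients are the entry residual. Hence $g_i'z=0$ on $I_i$, that is, $v\in\mathcal C$. It follows that $\delta p\,z$ is continuous and that $\delta\nu\,g'z=0$.

The linearized stationarity condition is
$$\delta p\,f_u+v^\top H_{uu}+z^\top H_{yu}=0.$$
Together with the linearized state and costate equations, it gives
$$\frac d{dt}(\delta p\,z)=-D^2H(v,z)^2-\bar\nu g''(z)^2.$$
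Integrating, with $z(0)=0$ and $\delta p(T)=z(T)^\top\phi''$, we find $\Omega(v)=0$. By (A5), $v=0$. Therefore $z=0$, $\delta p\,f_u=0$ and $\delta p(T)=0$.

On each arc, $(z,\delta p)$ solves a homogeneous linear differential equation. So it vanishes on the last arc. Suppose that it vanishes on arc $j\ge1$. Multiplying (3.9) by $f_u$ gives $\delta s_j[\bar\nu]g_u^{(1)}=0$. Since $[\bar\nu_{i_j}]\ne0$, (A2) yields $\delta s_j=0$, and the variation vanishes on arc $j-1$. By induction, $\delta s=0$ and $\delta\pi=0$. □

### 3.3. Construction of the discrete solution

*Proof of Proposition 2.1.* We prove existence, the estimates and the description of the active nodes. Local optimality and uniqueness are proved in Appendix A.

(a) *Intermediate steps.* Near junction $j$, for $\vartheta\in[0,1]$, determine $\nu$ by
$$\nu_i=(1-\vartheta)\nu_i^\cup(h,x),\qquad D_{A^\cap}(h,x,\nu)=0,\qquad \nu=0\text{ outside }A^\cup,$$
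where $i=i_j$. The resulting step is smooth in $(h,x,\vartheta)$. It is in mode $A^\cup$ for $\vartheta=0$ and in mode $A^\cap$ for $\vartheta=1$. By (3.3), and because $D_i$ vanishes for $\vartheta=0$,
$$\nu=(1-\vartheta)\nu^\cup+\vartheta\nu^\cap+O(h),\qquad D_i=-\vartheta\big(\kappa(0,x)+O(h)\big).\tag{3.10}$$

(b) *A fixed point.* Given $(\pi,s)$ near $(\bar p(0),\tau)$, write $s_j/h=k_j+\varepsilon_j\vartheta_j$ with $k_j\in\mathbb Z$ and $\vartheta_j\in(0,1]$. Start from $x_0=(y_0,\pi)$. Use mode $A_j$ at the nodes $k_j<k<k_{j+1}$, and the step of (a) with parameter $\vartheta_j$ at node $k_j$. The trajectory depends continuously on $(\pi,s)$, including at the values of $s$ where some $k_j$ changes.

Let $\Xi^N(\pi,s)$ collect $E_T(h,x_{N-1})$ and the entry residuals $E_j(h,t_{k_j},x_{k_j})$. Each entry residual can equally be evaluated at a fixed node in the middle of arc $j$, so $\Xi^N$ is continuous. A step in mode $A_j$ is consistent with $F_j$, and each of the $J$ remaining steps moves $x$ by $O(h)$. Hence $\Xi^N=\Xi_0+O(h)$ uniformly.

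For a large fixed $C$ and small $h$, the map $\mathrm{Id}-D\Xi_0(\bar p(0),\tau)^{-1}\Xi^N$ therefore sends the closed ball of radius $Ch$ about $(\bar p(0),\tau)$ into itself. Brouwer's theorem gives a zero of $\Xi^N$ in this ball. For this zero, $k_jh=\tau_j+O(h)$ and $x_k=\bar x(t_k)+O(h)$. The $\nu_k$ are bounded, and equal $\bar\nu(t_k)+O(h)$ except at $O(1)$ nodes. The error estimates follow.

(c) *Signs.* Let $[\tau_j,\tau_l]$ be a component of $I_i$. The entry residual vanishes, and $D_i=0$ at the nodes $k_j<k<k_l$. So $g_i(y_k)=0$ for $k_j\le k\le k_l$. At every junction, (3.2) and (3.10) give
$$\gamma_j^N=h\vartheta_j(\kappa_j+O(h))>0.\tag{3.11}$$
On the free side, within a fixed distance of the junction, the second differences of $g_i(y_k)$ are negative because $\kappa_j>0$. Together with (3.11), this gives $g_i(y_k)<0$ there. At the remaining nodes, $g_i(y_k)<0$ by uniform convergence.

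By (A4) and (3.10), $\nu_{k,i}\ge\alpha/2$ for $k_j<k<k_l$. This multiplier is nonnegative at $k_j$ and $k_l$, and it is zero at inactive nodes. Taking $\nu_N=0$, we obtain a solution of the optimality system. □

## 4. Expansion of the error

### 4.1. Smooth dependence on the contact slopes

*Proof of Theorem 2.2.* The bound $\gamma^N=O(h)$ follows from (3.11). By Lemma 3.1, the equation $\Xi=0$ defines smooth functions $\pi=\Pi(h,\gamma)$ and $s=S(h,\gamma)$. Denote the corresponding arcs by $X_j(t,h,\gamma)$, and set
$$Z_j:=(U(X_j),X_j),\qquad \mathcal V(h,\gamma):=\phi\big(y+h\mathcal H_p(x)\big)\Big|_{x=X_J(T-h,h,\gamma)}.$$

By (2.2) and (3.2), the discrete solution satisfies (3.5) at node $k_j$, with $\gamma=\gamma_j^N$. It thus consists of steps in the modes $A_j$, joined by the steps $\Phi_j(h,\cdot,\gamma_j^N)$. Up to $O(h^\infty)$, it is the sampling of the arcs (3.8) with data $(p_1,hk^N,h,\gamma^N)$, where $k^N=(k_1,\dots,k_J)$.

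The residuals of the discrete solution vanish, so $\Xi=O(h^\infty)$ at these data. By local invertibility,
$$(p_1,hk^N)=(\Pi,S)(h,\gamma^N)+O(h^\infty),$$
and the three relations follow. □

### 4.2. Second order terms of the trajectory

**Lemma 4.1.** *With $\sigma_l:=\partial_hS_l(0,0)$ and suitable smooth functions $\Theta_{jl}$,*
$$S_l(h,\gamma)=\tau_l+\sigma_lh-\varepsilon_l\frac{\gamma_l}{\kappa_l}+O(|(h,\gamma)|^2),\tag{4.1}$$
$$Z_j(t,h,\gamma)=Z_j(t,h,0)+\sum_l\Theta_{jl}(t)\,\frac{\gamma_l}{\kappa_l}\Big(\frac{\gamma_l}{\kappa_l}-h\Big)+O(|(h,\gamma)|^3).\tag{4.2}$$
*Moreover,* (2.6) *holds.*

*Proof.* (a) Consider a zero of $\Xi$ with $h=0$ and $\gamma_l=0$, the other slopes being arbitrary and small. In (3.8), vary only $s_l$ and $\gamma_l$. By (3.7), the variation of $X_l$ at the fixed time $s_l$ is
$$\big(\delta s_l+\varepsilon_l\,\delta\gamma_l/\kappa\big)(F_{l-1}-F_l).$$
Choose $\delta s_l=-\varepsilon_l\delta\gamma_l/\kappa$. Then no arc varies to first order. No residual varies either, since the entry residuals do not depend on the time of evaluation. This variation is therefore the derivative of the implicit function $(\Pi,S)$.

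This proves (4.1), and shows that $\partial_{\gamma_l}Z_j=0$ on $\{h=0,\ \gamma_l=0\}$. Hence the Taylor series of $Z_j$ contains neither $\gamma_l$ nor $\gamma_l\gamma_{l'}$ with $l'\ne l$. For some smooth $a_{jl},b_{jl}$,
$$Z_j(t,h,\gamma)=Z_j(t,h,0)+\sum_l\big(a_{jl}(t)\gamma_l^2+b_{jl}(t)h\gamma_l\big)+O(|(h,\gamma)|^3).$$

(b) Take the zero of $\Xi$ with $\gamma=0$ and small $h>0$. By (3.6), its $l$-th junction step is a step in mode $A^\cup$. We describe the same arcs in a second way, regarding the adjacent step on the free side as the junction step. Precisely, keep the other data and put
$$s_l^*:=s_l-\varepsilon_lh,\qquad \gamma_l^*:=h\,\kappa\big(h,X_{l-1}(s_l^*-h)\big)=\kappa_lh+O(h^2).$$
By (3.6), the new junction step is in mode $A^\cap$. Up to $O(h^\infty)$, both descriptions use mode $A^\cup$ for the step ending at $s_l$ and mode $A^\cap$ for the step ending at $s_l^*$. So the arcs change by $O(h^\infty)$. So do the residuals, by the invariance of the entry residual under a step. Consequently
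$$Z_j(t,h,\gamma_l^*e_l)=Z_j(t,h,0)+O(h^\infty).$$
The terms in $h^2$ give $b_{jl}=-\kappa_la_{jl}$. This is (4.2), with $\Theta_{jl}=\kappa_l^2a_{jl}$.

(c) Let arc $j$ be the free side of $\tau_l$. Take $h=0$ and $\gamma=\gamma_le_l$, and let $\psi(t)$ be the value of $g_{i_l}$ along $X_j(t)$. This constraint vanishes identically on the adjacent prescribed boundary arc. With (3.5), we get
$$\psi(S_l)=0,\qquad \dot\psi(S_l)=\varepsilon_l\gamma_l,\qquad \ddot\psi(S_l)=-\kappa_l+O(\gamma_l).$$
By (4.1), $\psi(\tau_l)=\gamma_l^2/(2\kappa_l)+O(\gamma_l^3)$. Comparison with (4.2) gives (2.6). □

### 4.3. Third order terms of the cost

By (4.1), the relation $s=S(h,\gamma)$ can be solved smoothly as $\gamma=\Gamma(h,s)$. Set
$$W(h,s):=\mathcal V(h,\Gamma(h,s)),\qquad \theta_l:=\varepsilon_l\,\frac{\tau_l+\sigma_lh-s_l}h.\tag{4.3}$$
For bounded $\theta$ we have $\Gamma_l(h,s)=\kappa_lh\theta_l+O(h^2)$. The next lemma gives the change in cost when one node is removed from a boundary arc.

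**Lemma 4.2.** *For $h=T/N$ and $s\in h\mathbb Z^J$, uniformly for bounded $\theta$,*
$$W(h,s+\varepsilon_lhe_l)-W(h,s)=-\tfrac12\rho_l\kappa_lh^3(1-\theta_l)^2+O(h^4).$$

*Proof.* (a) In this proof put $k_j=s_j/h$ and $\gamma=\Gamma(h,s)$. Starting from $(y_0,\Pi(h,\gamma))$, run the exact recursion with junction steps $\Phi_j(h,\cdot,\gamma_j)$ at the nodes $k_j$, and with the modes $A_j$ between them. Write $\mu_k=h\nu_k=O(h)$.

As in Section 4.1, the result is the sampling of the arcs $X_j(\cdot,h,\gamma)$ up to $O(h^\infty)$. It satisfies the state and costate equations exactly, and $\mu_{k,i}=0$ off the prescribed boundary arcs of $g_i$. The terminal condition, the equations $g_i(y_k)=0$ on these arcs, and the equality $\phi(y_N)=W(h,s)$ hold up to $O(h^\infty)$. No sign condition is claimed or needed.

Do the same for $s^*=s+\varepsilon_lhe_l$, marking the result with a star. Then $\theta^*=\theta-e_l$. By (4.2), $x_k^*-x_k=O(h^2)$, except at the one index that passes from one arc to another, where the difference is $O(h)$. The state equation then gives $y_k^*-y_k=O(h^2)$ for all $k$.

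(b) Consider the function
$$\mathcal A(y,p,\mu):=\phi(y_N)+\sum_{k=0}^{N-1}\big(h\mathcal H(y_k,p_{k+1})-p_{k+1}(y_{k+1}-y_k)\big)+\sum_{k=1}^{N-1}\mu_kg(y_k).$$
At each of the two points just constructed, $\mathcal A$ equals the corresponding value of $W$ up to $O(h^\infty)$. Its derivatives in $y_1,\dots,y_{N-1}$ and in $p$ vanish there, and its derivative in $y_N$ is $O(h^\infty)$.

Along the segment joining the two points, with increments denoted by $\delta$, its third derivative is bounded by a constant times
$$|\delta y_N|^3+h\sum_k|\delta x_k|^3+\sum_k(|\mu_k|+|\mu_k^*|)\big(|\delta y_k|^3+|\delta y_k|^2\big)=O(h^4).$$
The trapezoidal rule, applied to the first derivative along this segment, yields
$$W(h,s^*)-W(h,s)=\tfrac12\sum_{k,i}(\mu_{k,i}^*-\mu_{k,i})\big(g_i(y_k)+g_i(y_k^*)\big)+O(h^4).$$

(c) Every term of this sum is $O(h^\infty)$, except the one with $(k,i)=(k_l,i_l)$. For that term, $\mu^*_{k,i}=0$ and $g_i(y_k)=O(h^\infty)$, while (3.7) and (3.5) give
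$$\mu_{k,i}=\rho_lh(1-\theta_l)+O(h^2),$$
$$g_i(y_k^*)=-h\gamma_l^*+O(h^\infty)=\kappa_lh^2(1-\theta_l)+O(h^3).$$
Substitution proves the lemma. □

*Proof of Theorem 2.3.* (a) For bounded $\theta$, Taylor's formula at $(0,\tau)$ reads
$$W(h,s)=\sum_{m=0}^3h^mW_m(\theta)+O(h^4),$$
where $W_m$ is a polynomial of degree at most $m$. By Lemma 4.2, the polynomial in $\theta$
$$\sum_{m=0}^3h^m\big(W_m(\theta)-W_m(\theta-e_l)\big)-\tfrac12\rho_l\kappa_lh^3(\theta_l-1)^2$$
is $O(h^4)$ on a translate of $\{0,1,2,3\}^J$ that stays bounded as $N\to\infty$. By interpolation, its coefficients are $O(h^4)$. They are polynomials of degree at most three in $h$, so they vanish.

Now $B_3(\theta)-B_3(\theta-1)=3(\theta-1)^2$. Hence the polynomials $W_0$, $W_1$, $W_2$ and
$$W_3(\theta)-\tfrac16\sum_l\rho_l\kappa_lB_3(\theta_l)$$
are $\mathbb Z^J$-periodic, and therefore constant.

(b) For the actual discrete solution take $s=hk^N$. Theorem 2.2 gives $V_N=W(h,s)+O(h^\infty)$. By (4.1) and (3.11),
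$$\theta_l=\frac{\gamma_l^N}{\kappa_lh}+O(h)=\vartheta_l+O(h),\qquad \vartheta_l\in(0,1].$$
By (4.3), $\theta_l\equiv\varepsilon_l(\tau_l/h+\sigma_l)$ modulo $1$. Thus
$$B_2(\theta_l)=\tilde B_2(\tau_l/h+\sigma_l)+O(h),\qquad B_3(\theta_l)=\varepsilon_l\tilde B_3(\tau_l/h+\sigma_l)+O(h).$$
Together with (a), this proves (2.4). Formula (2.5) follows from (2.3), (4.2) and the identity $\theta(\theta-1)=B_2(\theta)-\frac16$. Relation (2.6) was proved in Lemma 4.1. □

## 5. Extrapolation

In this section $\lambda:=\tau/T\in\mathbb R^J$.

### 5.1. The barrier for Richardson's method

*Proof of Theorem 2.4.* Let $N^d$ be the highest order of growth among the $w_{ab}(N)$. Their sum is $1$, so $d\ge0$. Each $N^{-d}w_{ab}(N)$ has an expansion in powers of $1/N$, and the constant terms $\bar w_{ab}$ are not all zero. By (2.4), for some constants $C_1,C_2,C_3$,
$$N^{-d}\sum_{a,b}w_{ab}(N)(V_{aN+b}-V)=\frac{C_1}N+\frac{C_2}{N^2}+\frac{C_3+\Psi(N\lambda)}{N^3}+O(N^{-4}),$$
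where
$$\Psi(\chi):=\frac{T^3}6\sum_l\varepsilon_l\rho_l\kappa_l\sum_{a,b}\frac{\bar w_{ab}}{a^3}\,\tilde B_3(a\chi_l+b\lambda_l+\sigma_l)$$
is continuous on the torus $\mathbb R^J/\mathbb Z^J$.

Suppose that the error is $o(N^{-3})$. Then $C_1=C_2=0$ and $\Psi(N\lambda)\to-C_3$. By Kronecker's theorem, every tail of the sequence $(N\lambda)$ is dense in the torus. So $\Psi$ is constant.

Fix $l$. Let $a_0$ be the least $a$ for which some $\bar w_{ab}$ is nonzero, and let $m>K$ be prime. Only the divisors $a$ of $ma_0$ contribute to the Fourier coefficient of $\Psi$ at $ma_0e_l$. Since $a\le K<m$, such an $a$ divides $a_0$, so only $a=a_0$ contributes. The coefficient is thus a nonzero multiple of
$$\sum_b\bar w_{a_0b}\,\big(e^{2\pi\mathrm im\lambda_l}\big)^b.$$
As $\lambda_l$ is irrational, the numbers $e^{2\pi\mathrm im\lambda_l}$ are distinct. A nonzero polynomial cannot vanish at all of them, which contradicts the constancy of $\Psi$.

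For the state, (2.6) provides a component of $\Theta_{jl}^y(t)$ that is nonzero for $t$ near $\tau_l$. Apply the same argument to that component of (2.5), with $\tilde B_2$ in place of $\tilde B_3$. □

### 5.2. Extrapolation of arbitrary order

We have to evaluate polynomials at $(0,\lambda)$, with bounded weights, from their values at the points $(1/n,k^n/n)$. If $1,\lambda_1,\dots,\lambda_J$ are rationally dependent, these points lie in finitely many proper affine subspaces, and in general they do not determine the polynomial. The proof below uses the fact that these subspaces pass through $(0,\lambda)$.

**Lemma 5.1.** *Let $\lambda\in\mathbb R^J$, $R>0$ and $q\ge1$. There are $K_0,C,N_0$ with the following property. Let $N\ge N_0$, and let $k^n\in\mathbb Z^J$ satisfy $|k^n-n\lambda|\le R$ for $n\in\mathcal N_{K_0,N}$. Then there are weights with $\sum_n|w_n|\le C$ such that*
$$\sum_nw_nQ(1/n,k^n/n)=Q(0,\lambda)\tag{5.1}$$
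*for every polynomial $Q$ of degree less than $q$.*

*Proof.* Let $\mathbb G$ be the closure of $\mathbb Z^J+\mathbb Z\lambda$. As a closed subgroup of $\mathbb R^J$, it is the sum of a linear subspace $L$ and a discrete subgroup of $L^\perp$. So the closed ball $\mathbb B$ of radius $R$ meets only finitely many cosets $L_1,\dots,L_c$ of $L$ in $\mathbb G$. Call a subset of $L_m$ *determining* if no nonzero polynomial function on $L_m$ of degree less than $q$ vanishes on it.

(a) We claim that, for some $K_1$, every family $d_0,\dots,d_{K_1-1}$ in $\mathbb G\cap\mathbb B$ with
$$d_b\equiv d_0-b\lambda\pmod{\mathbb Z^J}\tag{5.2}$$
contains a determining subset of some $L_m$.

Otherwise there are arbitrarily long such families and, for each family and each $m$, a polynomial on $L_m$ of norm one and degree less than $q$ that vanishes on the members of the family in $L_m$. A diagonal extraction gives nonzero polynomials $Q_m$ and an infinite family satisfying (5.2), contained in the compact set
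$$Y:=\bigcup_{m=1}^c\{d\in L_m\cap\mathbb B;\ Q_m(d)=0\}.$$
The points $-b\lambda$, $b\ge0$, are dense in the compact group $\mathbb G/\mathbb Z^J$. Hence $\mathbb G=Y+\mathbb Z^J$. Thus $L$ is covered by countably many translates of the zero sets of the $Q_m$. These sets have measure zero in dimension $\dim L$, and are empty if $L=\{0\}$. This contradiction proves the claim.

(b) Take $K_0=\max(K_1,cq)$. Suppose that the lemma fails. Then there are a sequence $N\to\infty$ and data $k^n$ for which the least value of $\sum|w_n|$ subject to (5.1) tends to $+\infty$. This value is understood as $+\infty$ when no weights exist.

Put $d^n:=k^n-n\lambda\in\mathbb G\cap\mathbb B$. After extraction, each $d^{aN+b}$ stays in one coset and converges to a point $d_{ab}$. For each $a$, the family $(d_{ab})_b$ satisfies (5.2). By (a) and the pigeonhole principle, there are a coset $L_m$ and $q$ values of $a$ for which this family contains a determining subset of $L_m$. Keep only the pairs $(a,b)$ in these subsets.

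Let $E\subset\mathbb R^{1+J}$ be the linear span of $\{1\}\times L_m$. The points
$$\zeta_n:=N\Big(\frac1n,\frac{k^n}n-\lambda\Big)=\frac Nn(1,d^n),\qquad n=aN+b,$$
belong to $E$ and converge to $(1,d_{ab})/a$. Consider a polynomial on $E$ of degree less than $q$ that vanishes at these limits. It vanishes on the $q$ parallel hyperplanes $a^{-1}(\{1\}\times L_m)$ of $E$, so it is zero.

Some subset of the limit points therefore has an invertible interpolation matrix. For large $N$, the matrix of the corresponding points $\zeta_n$ has a bounded inverse. Since $0\in E$, evaluation at $0$ is a combination of evaluations at these $\zeta_n$, with bounded weights. Applying this to $\zeta\mapsto Q((0,\lambda)+\zeta/N)$ gives (5.1) with bounded weights, a contradiction. □

*Proof of Theorem 2.5.* (a) By Proposition 2.1, $|k^n-n\lambda|\le R$ for some $R$ and all large $n$. Take $K_0$ and weights $w^0$ from Lemma 5.1, extended by zero if $K>K_0$. By Taylor's formula, for every $\Psi$ smooth near $(0,\tau)$,
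$$\sum_nw_n^0\,\Psi(T/n,Tk^n/n)=\Psi(0,\tau)+O(N^{-q}).$$
Choose $\Psi(h,s)=(h,\Gamma(h,s))^\beta$. By Theorem 2.2, $\gamma^n=\Gamma(T/n,Tk^n/n)+O(N^{-q})$. Hence $\Lambda(w^0)=O(1)$, and every minimizer $w$ of (2.7) satisfies $\Lambda(w)=O(1)$.

(b) Since $\xi_n=O(1/N)$, Taylor's formula and (2.7) give, for every $\Psi$ smooth near $0$,
$$\Big|\sum_nw_n\Psi(\xi_n)-\Psi(0)\Big|\le C\,\|\Psi\|_{C^q}\,\Lambda(w)\,N^{-q},$$
with $C$ independent of $K$. Apply this to $\mathcal V$ and to $S_j$. Theorem 2.2 then gives the estimates for $\hat V$ and $\hat\tau_j$.

Next apply it to $Z_j(t,\cdot,\cdot)$. By (2.3),
$$\hat Z(t)=Z_j(t,0,0)+O(N^{-q})\quad\text{uniformly for }\hat\tau_j\le t<\hat\tau_{j+1}.$$
Such a $t$ is within $O(N^{-q})$ of $[\tau_j,\tau_{j+1}]$. The functions $Z_j(\cdot,0,0)$ and $\bar Z$ are Lipschitz and coincide on that interval. Hence $\hat Z(t)-\bar Z(t)=O(N^{-q})$. □

## 6. Example

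The test problem of [1, Section 6] describes a rope lying on a table. With $\kappa=9.8$ and a small $\bar\varepsilon>0$, it reads
$$\text{Minimize }\int_0^1\big(\tfrac12u^2+\kappa y\big)dt+\frac{(y(1)-1)^2}{\bar\varepsilon};\qquad \dot y=u,\quad y(0)=1,\quad y\ge0.$$
Once the integral is written as a state variable, (A0)–(A5) hold with one boundary arc and $\rho_j=\kappa_j=\kappa$. The entry time is $\tau_1=\sqrt{10}/7$, and $\bar y(t)=\kappa(\tau_1-t)^2/2$ before it. We solve the first discrete arc directly, as a check on Theorem 2.3.

Put $\theta=\gamma_1^N/(\kappa h)$, $b=\theta-\frac12$ and $\ell=(k_1+b)h$. The second differences of $y$ equal $\kappa h^2$ at the free nodes, while $y_{k_1}=0$ and $y_0=1$. This gives
$$y_k=\tfrac\kappa2\big((\ell-t_k)^2-b^2h^2\big)\quad(k\le k_1),\qquad \ell^2=\tau_1^2+b^2h^2.$$
Hence $\theta=\tau_1/h+\frac12-k_1+O(h)$, so that $\sigma_1=\frac12$. At the nodes of this arc with $t_k\le\tau_1$,
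$$y_k-\bar y(t_k)=-\kappa(\ell-\tau_1)t_k=-\frac{\kappa t_k}{2\tau_1}\,h^2\Big(B_2(\theta)+\frac1{12}\Big)+O(h^4).$$
Since $g(y)=-y$, this agrees with (2.5) and (2.6).

Summing the cost over the arc, we find
$$\begin{aligned}
h\sum_{k<k_1}\big(\tfrac12u_k^2+\kappa y_k\big)
&=\frac{\kappa h}2+\kappa^2\Big(\frac{\ell^3}3+\frac{\ell h^2}{24}-\frac{\ell b^2h^2}2+\frac{h^3}6B_3(\theta)\Big)\\
&=\kappa^2\Big(\frac{\tau_1^3}3+\frac{\tau_1^2}4h+\frac{\tau_1}{24}h^2+\frac{h^3}6\tilde B_3\big(N\tau_1+\tfrac12\big)\Big)+O(h^4).
\end{aligned}$$
The oscillation cancels at order two. It appears at order three with the amplitude $\rho_1\kappa_1/6$ predicted by (2.4).

## Appendix A. Local optimality and uniqueness

For a discrete control $u$ with state $y$, put $c(u):=(g(y_k))_{1\le k\le N}$. With $\mu=h\nu$, the Lagrangian is $\mathcal L(u,\mu):=\phi(y_N)+\mu\cdot c(u)$.

**Lemma A.1.** *Along a sequence $N\to\infty$, let discrete controls $\tilde u^N$ converge uniformly to $\bar u$, and let the integrated multipliers of $\mu^N\ge0$ converge uniformly to $\bar\eta$. Let $v^N$ be discrete controls with $\|v^N\|_2=1$ that converge weakly to $v$. Then $D_{uu}^2\mathcal L(\tilde u^N,\mu^N)(v^N)^2$ is bounded. If $v\in\mathcal C$, its lower limit is positive.*

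*Proof.* Let $y,p,z$ be the associated discrete state, costate and linearized state. The quantity in question is
$$h\sum_kD^2H[p_{k+1}](\tilde u^N_k,y_k)(v_k^N,z_k)^2+\sum_k\mu_k^Ng''(y_k)(z_k)^2+\phi''(y_N)(z_N)^2.$$
By Gronwall's lemma, $y\to\bar y$ and $p\to\bar p$ uniformly. The piecewise linear interpolants of $z$ are bounded in $H^1$ and converge uniformly to $z[v]$. The expression therefore equals
$$\Omega(v)+\int_0^TH_{uu}[\bar p](\bar u,\bar y)(v^N-v)^2\,dt+o(1).$$
It is bounded, and its lower limit is at least $\Omega(v)+\alpha(1-\|v\|_2^2)$. For $v\in\mathcal C$ this is positive by (A5). □

*End of the proof of Proposition 2.1.* Let $(u,\mu)$ be the solution constructed in Section 3.3.

(a) *Local optimality.* Let $v^N$ be directions of norm one such that $g_i'(y_k)z_k=0$ whenever $\mu_{k,i}>0$. These nodes become dense in $I_i$, so every weak limit of $v^N$ belongs to $\mathcal C$. By Lemma A.1, the Hessian of $\mathcal L$ is positive on all such directions when $N$ is large. The second order sufficient condition of nonlinear programming thus holds.

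(b) *Uniqueness.* If no $\delta$ has the required property, there are solutions $(u^*,\mu^*)\ne(u,\mu)$, along a sequence $N\to\infty$, with $u^*\to\bar u$ and $\eta^*\to\bar\eta$ uniformly.

Suppose first that $u^*=u$. At the last node $k$ where the multipliers differ, (2.1) gives
$$(\mu_k^*-\mu_k)\,g'(y_k)f_u(u_{k-1},y_{k-1})=0.$$
Both multipliers are supported on the active constraints, so this contradicts (A2) for large $N$.

Hence $\Delta:=\|u^*-u\|_2>0$. We may assume that $v^N:=(u^*-u)/\Delta$ converges weakly to some $v$. Expand $\mathcal L(\cdot,\mu)$ about $u$ and $\mathcal L(\cdot,\mu^*)$ about $u^*$, and add the results. For some $\tilde u,\tilde u^*$ on the segment $[u,u^*]$,
$$\mu\cdot c(u^*)+\mu^*\cdot c(u)=\frac{\Delta^2}2\big(D_{uu}^2\mathcal L(\tilde u,\mu)+D_{uu}^2\mathcal L(\tilde u^*,\mu^*)\big)(v^N)^2.\tag{A.1}$$
Both terms on the left are nonpositive. By Lemma A.1, $\mu\cdot c(u^*)=O(\Delta^2)$.

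At the nodes where $\mu_{k,i}>0$,
$$0\ge g_i(y_k^*)=\Delta\,g_i'(y_k)z_k+O(\Delta^2),$$
where $z$ is the linearized state associated with $v^N$. Dividing by $\Delta$ and passing to the limit, we obtain $g_i'(\bar y)z[v]\le0$ on $I_i$ and $\int_0^T\bar\nu g'(\bar y)z[v]\,dt=0$. By (A4), $v\in\mathcal C$. Lemma A.1 now makes the right side of (A.1) positive for large $N$, a contradiction. □
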